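# Locally Planar Distance Rankings Can Require Nearly Full Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $d^*$ be the smallest dimension in which all triple comparisons among $n$ objects can be satisfied exactly. Anderton [2017] proposes to estimate $d^*$ by sorting the collection from a few anchors, and asks whether passing a test of this kind guarantees a low-dimensional embedding.

We show that in the worst case no such guarantee is possible, even with a nearly linear number of anchors. For every fixed $\epsilon>0$ there is a $\kappa>0$ such that, for all large $n$, some Euclidean set of $n$ objects has the following two properties. The complete rankings of any $\kappa n/\log^2 n$ anchors can be reproduced exactly in the plane, and yet $d^*\ge(1-\epsilon)n$. The dimension is optimal up to the factor $1-\epsilon$, and the number of anchors is optimal up to a factor $O(\log^2 n)$. It follows that any bounded-error algorithm which distinguishes $d^*\le2$ from $d^*\ge(1-\epsilon)n$ must use $\Omega(n/\log^2 n)$ anchors on some planar input.

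## 1 Introduction

Ordinal Embedding positions objects in a Euclidean space from statements of the form "$z$ is closer to $p$ than to $q$." Before computing an embedding one has to choose its dimension, preferably without collecting all the comparisons.

Anderton [2017] builds his methods from one operation: choose an *anchor* and sort every object by its distance from that anchor. A few such rankings yield approximate convex hulls, and Carathéodory's Theorem turns the hulls into a dimension estimate. His Theorem 3 states that, for i.i.d. samples from a suitable density in $\mathbb R^d$, the estimate never exceeds $d$ and converges to $d$. His Section 3.3.1 asks whether every finite set which passes the hull test has an embedding of the indicated dimension.

We address three questions about how far this approach can be taken on arbitrary finite sets.

1. (Hull test) Does passing the Carathéodory test bound $d^*$?
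2. (Local to global) The strongest test on $k$ rankings asks whether some low-dimensional configuration reproduces all $k$ exactly. If every choice of $k$ anchors passes it, how large can $d^*$ be?
3. (Estimation) How many anchors does an adaptive, randomized algorithm need for even a crude estimate of $d^*$?

A short example answers the first question negatively (Proposition 6), but six rankings expose that example. Our main result, Theorem 1, gives a set with $d^*\ge(1-\epsilon)n$ which looks planar from every set of up to order $n/\log^2 n$ anchors. This settles the second question up to the factor $1-\epsilon$ for all such $k$, and the third up to a factor $O(\log^2 n)$.

These results concern the exact dimension of worst-case sets. They do not contradict convergence for i.i.d. samples, and they do not rule out embeddings which satisfy most triples.

### 1.1 Mathematical Preliminaries and Notation

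Let $X$ be a set of $n$ points in a Euclidean space, none of them equidistant from two others. For distinct objects, the *comparison* $(z;p,q)$ asks which of $p,q$ is closer to the anchor $z$. A *triple* is a comparison together with its answer. The *ranking* of $z$ consists of all triples anchored at $z$, and $r_z(p)$ is the position of $p$ in it, with $r_z(z)=0$.

An *embedding* assigns one point to each object. We write $d^*$ for the smallest dimension of an embedding which satisfies every triple, so $d^*<n$. We call an input *planar* if $d^*\le 2$.

We use the following standard fact. Let $f$ be a symmetric function on pairs, with $f(z,p)\ne f(z,q)$ for distinct $z,p,q$. Then the rankings defined by $f$ are those of an affinely independent Euclidean set. Indeed, for small $\eta>0$ the squared distances $1+\eta f(p,q)$ perturb those of a regular simplex, whose Gram matrix remains positive definite.

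Throughout, $\epsilon\in(0,1)$ is fixed and $n$ is sufficiently large. Constants in asymptotic notation depend only on $\epsilon$.

**Table 1: Notation Reference**

| Symbol | Meaning |
|---|---|
| $c_0,\dots,c_m$ | The core, which forces high dimension. |
| $u_1,\dots,u_Q$ | The relay points. |
| $b_0,a_1,b_1,\dots,a_N,b_N$ | The zigzag. |
| $x_p,\ y_p$ | Coordinates of $p$ in the planar base configuration. |
| $w_p=1+\lvert x_p\rvert/L$ | The local scale at $p$, where $L=\Theta(n/\log n)$. |
| $\mu=\Theta(1/\log n)$ | The safety margin of comparisons. |
| $M=\Theta(n/\log^2 n)$ | The number of planar embeddings constructed. |

### 1.2 Related Work

**Dimensionality Estimation.** The hull-based estimator is developed by Anderton et al. [2018]. Kleindessner and von Luxburg [2015] estimate intrinsic dimension from a nearest-neighbor graph. Both consistency results assume a sampling distribution.

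**Worst-Case Dimension.** Bilu and Linial [2005] show that preserving the order of all pairwise distances can require linear dimension. Almendra-Hernández and Martínez-Sandoval [2022] obtain the exact value $n-2$ for that problem. For triples, Chatziafratis and Indyk [2023] prove a lower bound of $(1/2-o(1))n$ by counting. They also show that the order of distances from $k$ terminals to the other objects always fits in $k$ dimensions. Together, their results give a gap of order $n/k$ between what $k$ anchors require and $d^*$. For our $k$ that gap is $O(\log^2 n)$, while ours is linear in $n$.

**Local and Global Embeddability.** A metric embeds isometrically in $\mathbb R^d$ if all its subsets of $d+3$ points do [Menger, 1928]. Keller and Petrov [2024] propose an analogue for the order of all pairwise distances, a setting we do not treat. Approximate versions are studied by Charikar et al. [2010] and by Matoušek and Sidiropoulos [2008]. The latter construct metrics whose $k$-point subsets are nearly planar but which need distortion $\Omega(n/k)$ in the plane.

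The closest ordinal results we know concern voters who rank candidates. Chen et al. [2017] for $d=1$, and Peters [2017] for $d\ge2$, show that finitely many forbidden subprofiles cannot characterize $d$-dimensional preferences. Proposition 4 shows that a gap as large as ours cannot occur in that model.

**Techniques.** Ellenberg and Jain [2019] observe that points which avoid nearly isosceles triangles can be moved without changing any triple. We use this idea in Section 3.2, while deliberately keeping one path of such triangles. Lemma 5 combines the affine independence of ultrametric point sets [Lemin, 1985] with the familiar method of bounding rank through a Frobenius norm [see Alon, 2003].

## 2 Dimensionality Estimation

### 2.1 The Example and Its Consequences

Our set has many planar embeddings which are almost correct, and no two of them err at the same anchor.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a $\kappa>0$ such that the following holds for all sufficiently large $n$. There are a Euclidean set $X$ of $n$ objects, an integer $M>\kappa n/\log^2 n$, planar embeddings $Y_1,\dots,Y_M$ without ties, and pairwise disjoint sets $B_1,\dots,B_M\subset X$ of size $O(\log^2 n)$ such that*

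1. *$Y_r$ satisfies all triples of $X$, except for at most one triple anchored at each member of $B_r$; and*
2. *$d^*(X)\ge(1-\epsilon)n$.*

The proof occupies Section 3. A set of fewer than $M$ anchors misses some $B_r$, which answers our second question.

**Corollary 2.** *For any set of fewer than $M$ anchors of $X$, some planar embedding of all $n$ objects reproduces their complete rankings.*

Thus a test which reports high dimension only on finding fewer than $M$ jointly non-planar rankings will never do so on $X$, even if it tries every set of anchors. Adaptivity and two-sided error do not help either.

**Corollary 3.** *Consider a randomized adaptive algorithm for inputs of size $n$. Suppose that on every planar input it uses at most $k$ anchors, with any number of comparisons each, and reports "$d^*\le2$" with probability at least $\pi$. Then it reports "$d^*\le2$" on $X$ with probability at least $\pi-(k+1)/M$. In particular, distinguishing $d^*\le2$ from $d^*\ge(1-\epsilon)n$ with success probability $2/3$ requires $k\ge M/3-1$.*

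*Proof.* Fix the random bits. Let $S$ consist of the first $k+1$ anchors used on $X$, or of all of them if there are fewer. If $B_r\cap S=\emptyset$, the run on $Y_r$ follows the run on $X$ as long as only anchors in $S$ are used. The run on $Y_r$ cannot use $k+1$ anchors, so the two runs are identical. This holds for all but at most $k+1$ values of $r$. Now average over $r$ and over the random bits. □

It matters that the anchors are themselves among the ranked objects. The gap largely disappears if each object may have one position as an anchor and another as a ranked item.

**Proposition 4.** *Suppose the anchors can be split into $t$ groups, each of whose rankings is reproduced by a planar embedding. Then all rankings can be reproduced in $\mathbb R^{3t}$ with separate anchor and item positions.*

*Proof.* Let $Z_i$ be the embedding for group $i$. Let $\phi(p)$ concatenate the $t$ vectors $(Z_i(p),\|Z_i(p)\|^2)$. For $z$ in group $i$, let $\psi(z)$ equal $(-2Z_i(z),1)$ in block $i$ and zero elsewhere. Then
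$$\langle\psi(z),\phi(p)\rangle=\|Z_i(p)-Z_i(z)\|^2-\|Z_i(z)\|^2 .$$
Place item $p$ at $\phi(p)$ and anchor $z$ at $-\lambda\psi(z)$, for sufficiently large $\lambda$. □

If every $k$ rankings are planar, we can take $t=\lceil n/k\rceil$. For our set $X$ we can take $t=2$, using $Y_1$ and $Y_2$. So six dimensions suffice with two positions per object, while one position per object requires $(1-\epsilon)n$.

### 2.2 Forcing High Dimension

Suppose that some points rank each other like points on a line with increasing gaps, but that their diameter is only a constant times their first gap. We show that they must then be close to an ultrametric, and so span almost as many dimensions as possible.

**Lemma 5.** *Let $c_0,\dots,c_m\in\mathbb R^d$ have squared distances $D(i,j)$. Split $\{1,\dots,m\}$ into $T$ nonempty consecutive blocks of size at most $2m/T$. Suppose that*

- *(i) $D(i,j)<D(i,k)$ and $D(j,k)<D(i,k)$ whenever $i<j<k$;*
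- *(ii) $D(i-1,i)<D(i,i+1)$ for $0<i<m$;*
- *(iii) $D(0,i-1)<D(i-1,i)$ whenever $i>1$ begins a block;*
- *(iv) $D(0,m)\le C\,D(0,1)$.*

*Then $d\ge m\,(1-1/s-8sC^2/T)$ for every positive integer $s$.*

*Proof.* Scale so that $D(0,1)=1$. Let $\lambda_t=D(i-1,i)$, where $i$ begins block $t$, and let $\lambda_{T+1}=D(0,m)$. If $j$ is in block $t$ and $i<j$, then (i)–(iii) give
$$\lambda_t\le D(j-1,j)\le D(i,j)\le D(0,j)\le\lambda_{t+1}.$$
Hence the numbers $\Delta_t=\lambda_{t+1}-\lambda_t$ are nonnegative, and by (iv) their sum is at most $C$.

Let $U$ be the symmetric matrix with zero diagonal and with $U(i,j)=\lambda_t$ when $i<j$ and $j$ is in block $t$. Let $J$ be the all-ones matrix. Let $J_t$ be block diagonal, equal to the all-ones matrix on index $0$ and the first $t$ blocks, and to the identity on the remaining indices. Then
$$U=J-I+\sum_{t<T}\Delta_t(J-J_t).$$
Each $J_t$ is positive semidefinite, so $v^\top Uv\le-\|v\|^2$ whenever the entries of $v$ sum to zero.

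Write $D=U+E+E^\top$ with $E$ strictly lower triangular. Row $0$ of $E$ is zero. For $j$ in block $t$, row $j$ is nonincreasing and has entries in $[0,\Delta_t]$.

Divide the columns into $\lceil(m+1)/s\rceil$ consecutive groups of size at most $s$. Obtain $F$ from $E$ by subtracting from each entry the last entry in the same row and group. The decreases of row $j$ within the groups sum to at most $\Delta_t$, so row $j$ of $F$ has squared norm at most $s\Delta_t^2$. Therefore
$$\|F\|_{\mathrm F}^2\le\frac{2m}{T}\,s\sum_t\Delta_t^2\le\frac{2sC^2m}{T}.$$

Let $W$ be the space of vectors $v$ which sum to zero on every group and satisfy $\sum_iv_ic_i=0$. Then $\dim W\ge m-m/s-d$. For $v\in W$ we have $Ev=Fv$ and $v^\top Dv=-2\|\sum_iv_ic_i\|^2=0$. Thus
$$0=v^\top Uv+2v^\top Fv\le-\|v\|^2+2\|v\|\,\|Fv\|,$$
and so $\|Fv\|\ge\|v\|/2$. Summing squares over an orthonormal basis of $W$ gives $\dim W\le4\|F\|_{\mathrm F}^2\le 8sC^2m/T$. □

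**The Hull Test.** The lemma already answers our first question. Anderton estimates the convex hull of $V$ by
$$\widehat{conv}(V)=\{x:\ \forall q\ \exists p\in V,\ r_p(x)\le r_p(q)\}.$$
For sets $V$ of size three, his question is whether a planar embedding must exist when every object in the hull of $V$ lies in the hull of a proper subset.

**Proposition 6.** *For fixed $\epsilon$ and large $n$, there is a Euclidean set of $n$ objects with $d^*\ge(1-\epsilon)n$ and the following property. For every $V$ with $|V|\ge3$, each object in the hull of $V$ lies in the hull of two members of $V$. This holds both for true hulls and for $\widehat{conv}$.*

*Proof.* Take objects $c_0,\dots,c_{n-2}$ and a hub $h$. Use the rankings defined by $f(c_i,c_j)=|3^i-3^j|$ and $f(h,c_i)=1/(i+2)$, realized by an affinely independent set. The true hull of $V$ contains no objects outside $V$. The hub is the nearest neighbor of every other object, so $\widehat{conv}(V)=V\cup\{h\}$ whenever $|V|\ge2$. This proves the hull property.

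Any embedding which satisfies the triples obeys (i)–(iii), for any choice of blocks. Since $h$ ranks $c_0$ last, it also obeys
$$\|c_0-c_{n-2}\|<2\|c_0-h\|<2\|c_0-c_1\|.$$
Apply Lemma 5 with $C=4$, choosing first $s$ and then $T$ large. □

In the plane, a point is the strict nearest neighbor of at most five others. Six rankings therefore show that this example is not planar. To prove Theorem 1 we must enforce (iv) in a way that no small set of anchors can detect.

## 3 Construction

**General Approach.** We start with a planar *base configuration* made of three paths which leave the origin.

- The *core* runs along the negative horizontal axis and satisfies (i)–(iii).
- The *relay* runs along the positive axis, in increasing steps which are each longer than the whole core.
- The *zigzag* also runs to the right. Its legs start shorter than the first core gap and grow very slowly, until they are comparable to the relay steps.

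The set $X$ has the same triples as the base configuration, except that every interior zigzag vertex declares its next leg shorter than its previous one. In any exact embedding, all legs are then shorter than the first core gap. The last relay step is bounded by a constant number of legs, and it bounds the diameter of the core. This gives (iv).

In the plane the legs must grow. However, we leave enough slack to concentrate all their growth at $O(\log^2 n)$ vertices, and to choose those vertices in many disjoint ways.

### 3.1 Placing the Core and the Relay

Fix the constants
$$C=62^2,\quad s=\lceil4/\epsilon\rceil,\quad T=\lceil32sC^2/\epsilon\rceil,\quad\beta=\epsilon/10,\quad\sigma=\beta/100,$$
and put
$$L=\Big\lfloor\frac{\beta n}{T\ln n}\Big\rfloor,\quad K=e^{2\beta n/L},\quad N=\lceil2\beta n\rceil,\quad Q=\lfloor L/20\rfloor,\quad m=n-1-Q-2N .$$
For large $n$ we have $m\ge(1-\epsilon/2)n$ and $K\ge n^Te^{\beta n/L}$.

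Define the local scale $w(x)=1+|x|/L$, and write $w_p=w(x_p)$. The function $w$ is $1/L$-Lipschitz. We use repeatedly that points at distance $O(w_p)$ from $p$ have scale $(1+O(1/L))w_p$.

**The Core.** Split $\{1,\dots,m\}$ into $T$ consecutive blocks of nearly equal size. Place $c_i$ at $(-t_i,0)$, where $t_0=0$ and $t_i=t_{i-1}+g_i$. The gaps are $g_1=3$ and, for $i>1$,
$$g_i=\begin{cases}2t_{i-1}&\text{if $i$ begins a block,}\\(1+\beta/L)\,g_{i-1}&\text{otherwise.}\end{cases}$$
These points satisfy (i)–(iii). Induction gives $t_i\le(2L/\beta)g_i$, which has two consequences. First, $w_{c_i}\le3g_i/\beta$. Second, the gap grows by a factor of at most $4L/\beta$ at the start of a block, so
$$t_m\le(6L/\beta)^Te^{\beta n/L}<K .$$

**The Relay.** Put $u_0=c_0$. Place the *relay points* $u_1,\dots,u_Q$ on the positive axis so that the gaps $\|u_i-u_{i-1}\|$ are strictly increasing and lie in $(K,2K)$. Then
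$$w_{u_i}\le K/9\ \text{ for all } i,\qquad w_{u_Q}\ge K/21. \tag{1}$$
In particular, consecutive relay points are more than nine local scales apart.

Call the core and relay points *fixed*. Any two of them satisfy $|x_p-x_q|>\sigma\max(w_p,w_q)$. Perturb them slightly along the axis, keeping $c_0$ at the origin, so that none is the midpoint of two others. A small enough perturbation preserves this separation, properties (i)–(iii), the bounds $g_1>2$ and $t_m<K$, and the conditions on the relay gaps.

### 3.2 Choosing the Zigzag

Put $b_0=c_0$. For $j=1,\dots,N$, let $\ell_j=w_{b_{j-1}}$, choose an angle $\theta_j\in\Theta=[\pi/6,\pi/4]$, and set
$$a_j=b_{j-1}+\ell_j(\cos\theta_j,\sin\theta_j),\qquad b_j=b_{j-1}+\ell_j(2\cos\theta_j,0).$$
We call $b_{j-1}a_jb_j$ the $j$th *tooth*. Its two *legs* both have length $\ell_j$. Each tooth multiplies the scale by $1+2\cos\theta_j/L$, which lies between $e^{1/L}$ and $1+2/L$. Hence
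$$w_{b_N}\ge e^{N/L}\ge K. \tag{2}$$
The base configuration now has $n$ points, and only the $a_j$ lie off the axis.

List the zigzag vertices in order as $v_0,\dots,v_{2N}$. Call the comparisons $(v_i;v_{i-1},v_{i+1})$ *hinges*, and call all other comparisons *ordinary*.

For a comparison $(z;p,q)$, write
$$G=\|z-p\|^2-\|z-q\|^2=PA+V,$$
where
$$P=x_p-x_q,\qquad A=x_p+x_q-2x_z,\qquad V=(y_p-y_q)(y_p+y_q-2y_z).$$
Let $H=\max(y_p,y_q)$ and $H'=\max(y_z,y_p,y_q)$, so that $|V|\le2HH'$. We call the comparison *safe* if $|G|>\mu HH'$. This condition is invariant under scaling and horizontal translation.

**Lemma 7.** *Let $\mu=\kappa'/\ln n$, where $\kappa'>0$ is a sufficiently small constant. The angles can be chosen so that*

- *(Z1) $|x_p-x_q|\ge\sigma\max(w_p,w_q)$ for all distinct points $p,q$;*
- *(Z2) $\big|\|b_j-u\|-\ell_j\big|\ge3\sigma\ell_j$ for all $j\ge1$ and all relay points $u$;*
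- *(Z3) every ordinary comparison is safe.*

*Proof.* The fixed points satisfy (Z1). They satisfy (Z3) because their comparisons have $H=0$ and $G\ne0$. We add the teeth in order, and show that the angles which would violate a condition never cover $\Theta$.

At step $j$, call $a=a_j$ and $b=b_j$ *new*. Call all points already placed, including all fixed points, *old*. Until the final count, take $b_{j-1}$ as the origin and $\ell=\ell_j$ as the unit of length. Then $a=(\cos\theta,\sin\theta)$, $b=(2\cos\theta,0)$, and all heights are at most $1$. In particular, an unsafe comparison has $|G|\le\mu H\le\mu$.

*Separation.* Discard every $\theta$ for which one of $x_a$, $x_b$, $x_b-1$, $x_b+1$ is within $3\sigma$ of a relay point. By (1), at most one relay point has $|x|\le4$. Since $|x_a'|\ge1/2$ and $|x_b'|\ge1$ on $\Theta$, we discard measure at most $30\sigma\le0.03$.

The remaining angles satisfy (Z2). Old points other than relay points have $x\le0$, so each new point is at horizontal distance at least $3\sigma$ from every other point. By the Lipschitz property of $w$, this gives (Z1).

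It remains to treat the ordinary comparisons which involve a new point. Let $R=100/\sigma$. Call such a comparison *near* if all its old points have $|x|\le R$, and *far* otherwise.

*Near comparisons.* By (Z1), the old points with $|x|\le R$ are horizontally separated by at least $\sigma/2$. There are therefore $O(1)$ near comparisons. For an old point $v$,
$$\begin{aligned}\|v-a\|^2&=\|v\|^2+1-2x_v\cos\theta-2y_v\sin\theta,\\ \|v-b\|^2&=\|v\|^2+2-4x_v\cos\theta+2\cos2\theta .\end{aligned}$$
Distances between old points are constant, as is $\|a-b\|=1$. So $G$ is a trigonometric polynomial of degree at most two, and one of the following cases applies.

1. Exactly one of the two compared distances joins $b$ to an old point. Then $\cos2\theta$ has coefficient $\pm2$.
2. The anchor is new and $p,q$ are old. Then $\cos\theta$ has a coefficient of size at least $2|x_p-x_q|\ge\sigma$.
3. A distance $\|v-a\|$, with $v\ne b_{j-1}$ old, is compared with a constant distance. Then $\cos\theta$ has a coefficient of size $2|x_v|\ge\sigma$.
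4. The distance $\|b_{j-1}-a\|=1$ is compared with a constant distance.

In case 4, since hinges are excluded, the comparison is $(b_{j-1};a,v)$ with $v\ne a_{j-1}$ old. If $v$ is not a relay point, then $\|v\|\ge1.4$. If $v$ is a relay point, then $|\|v\|-1|\ge2\sigma$. This follows from (Z2) at the previous step, or from $\|v\|>K$ when $j=1$. So the comparison is safe for every $\theta$.

In cases 1–3, the measure of $\{\theta\in\Theta:|G|\le\mu\}$ tends to zero with $\mu$, uniformly in $G$. To see this, divide $G$ by the largest absolute value of its coefficients, which is at least $\sigma$. The resulting polynomials lie in a compact family of nonzero trigonometric polynomials. If uniformity failed, some limit in this family would vanish on a set of positive measure, which is impossible. Near comparisons therefore exclude measure $o(1)$ in total.

*Far comparisons.* Suppose a far comparison is unsafe at an angle $\theta_0$ which has not been discarded. At this angle $|PA|\le3H$. By (Z1) we have $P\ne0$ and $|P|\ge\sigma H$, because the height of a point never exceeds its local scale. Hence
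$$|A|\le3/\sigma. \tag{3}$$
So $x_z$ is within $1.5/\sigma$ of the midpoint of $x_p$ and $x_q$. The three points span a horizontal distance of at least $R-2$, so $\rho:=|P(\theta_0)|\ge90/\sigma$. They are therefore pairwise far apart, and exactly one is new.

As $\theta$ ranges over $\Theta$, the new point moves horizontally by less than $1/2$. Throughout $\Theta$ we thus have
$$|P|\ge\rho-1,\quad|A|\le4/\sigma,\quad|A'|\ge1/2,\quad|P'|\le2,\quad|V'|\le2 .$$
It follows that
$$|G'|\ge(\rho-1)/2-8/\sigma-2\ge\rho/4 .$$
This comparison therefore excludes measure at most $8\mu/\rho$.

*The final count.* Return to the original coordinates, and put $\xi=x_{b_{j-1}}$, so that $\ell=w(\xi)$. Consider a far comparison which is unsafe at some undiscarded angle. Name its old points $v,\bar v$ so that $|x_v|\le|x_{\bar v}|$.

By (3), one of $\xi,x_v,x_{\bar v}$ is within $O(\ell)$ of the average of the other two. Hence $|\xi|\le3|x_{\bar v}|+O(\ell)$, which gives $w_{\bar v}\ge\ell/4$. Once $v$ is given, $x_{\bar v}$ lies in one of three intervals of length $O(\ell)$. By (Z1), these intervals contain only $O(1)$ points of scale at least $\ell/4$. Each $v$ therefore accounts for $O(1)$ comparisons.

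We also have $\rho\ell\ge|x_v-\xi|-2\ell$ and $\rho\ge3$. So far comparisons exclude total measure at most
$$O(\mu)\sum_{v\text{ old}}\frac{\ell}{\ell+|x_v-\xi|}.$$
The points with $|x_v-\xi|\le L\ell/2$ have scale at least $\ell/2$. They are separated by $\sigma\ell/2$, and contribute $O(\log L)$ to the sum. The other points contribute at most $2n/L=O(\log n)$. For small enough $\kappa'$, the excluded measure is at most $0.1$.

Altogether we exclude measure at most $0.13+o(1)$, while $\Theta$ has length $\pi/12>0.26$. A suitable $\theta_j$ exists. □

### 3.3 Defining the Rankings

We answer every ordinary comparison as in the base configuration. We answer every hinge by declaring that
$$v_i\text{ is closer to }v_{i+1}\text{ than to }v_{i-1}. \tag{4}$$
We must check that these answers are consistent with each other.

**Lemma 8.** *These answers are the triples of a Euclidean set $X$.*

*Proof.* By Section 1.1, it suffices to find a symmetric function $f$ which gives these answers. All distances in this proof refer to the base configuration.

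Call $\{u,v\}$ a *spoke* if $u$ is a relay point and $\|u-v\|<1.2w_u$. By (1), $v$ is then a zigzag vertex other than the origin. Call a pair *short* if it is a leg or a spoke.

We claim that at every anchor $z$, the short pairs are shorter than all other pairs. For a relay point this is the definition, and core points other than the origin have no short pairs.

Now let $z$ be a zigzag vertex. Its legs have length $(1+o(1))w_z$. Apart from relay points and the neighbors of $z$ on the zigzag, all points are at distance at least $1.3w_z$ from $z$. At most one relay point $u$ lies within $2w_z$ of $z$. If there is one, then $w_u=(1+o(1))w_z$, and the short pairs at $z$ are exactly those of length less than $1.2w_u$. If there is none, they are exactly those of length less than $1.2w_z$. This proves the claim.

For sufficiently small $\tau>0$, define
$$f(p,q)=\begin{cases}\tau(1-i\tau)&\text{for the leg }\{v_{i-1},v_i\},\\ \tau\|u-v\|/w_u&\text{for a spoke }\{u,v\},\\ \|p-q\|&\text{otherwise.}\end{cases}$$
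This function satisfies (4). By the claim, it gives the required answer whenever at least one of the compared pairs is not short. It also does so for two spokes, since their common anchor must be a relay point.

The remaining case compares a leg with a spoke $\{u,z\}$ at a zigzag vertex $z$. The leg has length $(1+o(1))w_u$. So it suffices to show that $\|u-z\|/w_u$ differs from $1$ by at least a positive constant. For $z=b_j$ this follows from (Z2). For $z=a_j$ it follows from (Z1), because
$$\big|\|u-a_j\|^2-\ell_j^2\big|=|x_u-x_{b_{j-1}}|\cdot|x_u-x_{b_j}|\ge\sigma^2w_u^2 .\qquad\square$$

### 3.4 Building the Planar Embeddings

We now prove part 1 of Theorem 1. Let $M=\lfloor\mu L/64\rfloor$, which is of order $n/\log^2 n$. For $1\le r\le M$, put
$$B_r=\{b_j:\ 1\le j<N,\ j\equiv r \pmod M\}.$$
These sets are disjoint and have size at most $\lceil N/M\rceil=O(\log^2 n)$.

The members of $B_r$ cut the zigzag into runs of at most $M$ teeth. If tooth $j$ belongs to the run which starts with tooth $j_0$, lower $a_j$ vertically until both its legs have length $\ell_{j_0}$. Leave all other points in place.

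This movement is small. We have $\ell_{j_0}\ge(1+2/L)^{-M}\ell_j\ge(1-2M/L)\ell_j$. The old height $y$ of $a_j$ is at least $\ell_j/2$, so its new height $\tilde y$ satisfies
$$\tilde y^2=y^2-(\ell_j^2-\ell_{j_0}^2)\ge(1-16M/L)\,y^2\ge(1-\mu/4)\,y^2 .$$
Thus every height is multiplied by a factor in $[1-\mu/4,1]$.

Consider an ordinary comparison. The term $PA$ does not change. The two factors of $V$ change by at most $\mu H/4$ and $\mu H'/2$. Their sizes are at most $H$ and $2H'$, both before and after the move. So $G$ changes by at most
$$(\mu H/4)(2H')+H(\mu H'/2)=\mu HH' .$$
By (Z3), the comparison keeps its strict answer.

The legs within each run now have equal length. With the $b_j$ held fixed, each $a_j$ depends continuously on the lengths of its two legs. We can therefore shorten the $i$th leg by $i\eta$, for all $i$, with $\eta>0$ small enough to preserve every strict comparison.

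Call the result $Y_r$. It has no ties, it answers every ordinary comparison as $X$ does, and it satisfies (4) at every hinge whose anchor is outside $B_r$. This proves part 1.

### 3.5 Bounding the Dimension

Take any embedding in $\mathbb R^d$ which satisfies all triples of $X$, and write $\delta(p,q)$ for its distances. The core satisfies (i)–(iii), since these are ordinary triples of the base configuration. We verify (iv).

Let $\Lambda=\delta(c_0,c_1)$. The origin ranks $a_1$ before $c_1$, because their base distances from it are $1$ and more than $2$. By (4), every leg therefore has length less than $\Lambda$ in the embedding.

The origin also ranks $c_m$ before $u_1$, and each $u_i$ with $0<i<Q$ ranks $u_{i-1}$ before $u_{i+1}$. Hence
$$\delta(c_0,c_m)<\delta(u_0,u_1)<\dots<\delta(u_{Q-1},u_Q). \tag{5}$$

By (1) and (2), in the base configuration $u_Q$ lies strictly between $b_{j-1}$ and $b_j$ for some $j$. Moreover $j+30\le N$, since $(1+2/L)^{31}K/9<K$. The thirty teeth after $b_j$ have total width at least $30\sqrt2\,K/21>2K$. So $u_Q$ ranks $u_{Q-1}$ before $b_{j+30}$. Also, $b_j$ ranks $u_Q$ before $b_{j-1}$. These two triples and the triangle inequality give
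$$\begin{aligned}\delta(u_{Q-1},u_Q)&<\delta(u_Q,b_{j+30})\le\delta(u_Q,b_j)+\delta(b_j,b_{j+30})\\&<\delta(b_{j-1},b_j)+60\Lambda<62\Lambda .\end{aligned}$$

Together with (5), this is (iv) with $C=62^2$. Lemma 5 and our choices of $s$ and $T$ yield
$$d\ge(1-\epsilon/4-\epsilon/4)\,m\ge(1-\epsilon/2)^2n\ge(1-\epsilon)n .$$
This completes the proof of Theorem 1. □

## 4 Conclusion

On arbitrary finite sets, a perfect planar fit to order $n/\log^2 n$ complete rankings is compatible with $d^*\ge(1-\epsilon)n$. This remains true when such a fit exists for every choice of anchors. Any guarantee that a few sorted lists bound the exact dimension from above must therefore rest on an assumption about the data, such as the sampling assumption in Anderton's Theorem 3.

Two questions remain open. The first is whether the factor $\log^2 n$ can be removed. In our proof, one logarithm comes from the range of scales which the zigzag crosses, and the other from the margin in Lemma 7. The second is whether a comparable example exists when the rankings of every small set of anchors must fit on a line. Our planar embeddings depend on moving points vertically.
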